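# Ignoring the Noisy TV Without Being Told: Oracle Regret Rates for Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-directed exploration aims to learn only what matters for the task. Its existing guarantees discount irrelevant outputs of a dynamics model. Distractors are also inputs to that model, however, so the regret exponent still grows with their number. We remove this dependence for finite-action and control-affine systems with Hölder dynamics and Gaussian noise. A single algorithm has regret $\widetilde{\mathcal O}(N^{(\nu+p)/(2\nu+p)})$ over $N$ episodes whenever the optimal continuation value is $\nu$-smooth and depends on a $p$-dimensional subspace of the state. It is not told the subspace, $p$, or $\nu$, and the exponent is optimal even for a learner that is. The result follows from an oracle inequality over arbitrary linear classes, which needs no Bellman completeness and is polynomial in the horizon at fixed dimension. The noise is essential: with a noiseless controllable distractor, any learner that keeps the full-dimensional rate must also pay that rate when the distractor is irrelevant.

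## 1 Introduction

An agent often observes far more than it needs in order to act well. The standard example is a noisy TV, which is hard to predict and has no bearing on the task. An agent that knew this could delete the screen from its state and solve a much smaller problem.

Anonymous (2027) propose to obtain this benefit automatically by weighting model uncertainty with the gradient of the value function. Their regret bound improves when errors in some predicted coordinates, or at some inputs, barely affect value. The model must still predict the task coordinates from the whole state, so it must establish at every screen configuration that the screen has no effect. Its regret exponent therefore remains that of the full state space.

We ask whether an agent that is not told what is irrelevant can match the rate of one that is, while keeping its guarantee when everything is relevant. We show that it can, provided the distractors are noisy.

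**Contributions.** Our main result is an oracle inequality for regret (Theorem 5.1). Its leading term is that of the best linear approximation to the optimal continuation value in an arbitrary list of candidates. The cost of modeling the dynamics enters only at order $\widetilde{\mathcal O}(\sqrt N)$. From this we obtain optimal adaptation to an unknown subspace and unknown smoothness (Corollary 5.2), and adaptation to an unknown kernel (Corollary 5.3). Finally, we show that adaptation to the subspace is impossible for noiseless distractors (Theorem 5.4).

## 2 Related Works

**Optimistic exploration.** Kakade et al. (2020), Curi et al. (2020), and Sukhija et al. (2025) bound regret through the information gain of the dynamics kernel. Anonymous (2027), the closest work, introduces a value-weighted gain. Flynn et al. (2026) bound Bayesian regret for Gaussian process dynamics, and Hu & Simchi-Levi (2026) find the minimax exponent for Sobolev transition densities. These results use a prescribed kernel on the full state and do not adapt to a relevant input subspace.

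**Distractors and realizability.** Efroni et al. (2022) handle finite-state distractors that evolve independently of the agent. Ours may depend on its actions and on the task state. Li et al. (2023) and Ma & Cai (2025) study dimension reduction in contextual bandits. Linear realizability of the optimal action-value function can require exponentially many samples (Weisz et al., 2021). Positive results under realizability use, for example, a known state aggregation (Dong et al., 2019), exploratory offline data (Xie & Jiang, 2021), or resets (Mhammedi et al., 2024).

**Model selection.** For linear contextual bandits of unknown dimension $m$, Foster et al. (2019) obtain regret $\widetilde{\mathcal O}(N^{2/3}m^{1/3})$ or $\widetilde{\mathcal O}(N^{3/4}+\sqrt{Nm})$ under an eigenvalue condition. In reinforcement learning, Lee et al. (2021) obtain $N^{2/3}$ rates in general, and Ghosh et al. (2021) assume separated model classes. We obtain the $\sqrt{Nm}$ rate in a multistage problem with no separation or eigenvalue condition.

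**Borrowed techniques.** We use the fact that a residual in $m$ dimensions can be tested with order $\sqrt m$ samples. This underlies adaptive confidence balls (Robins & van der Vaart, 2006) and the estimator of Kong & Valiant (2018), and Foster et al. (2019) brought it to bandit model selection. Our coarse model follows R-max (Brafman & Tennenholtz, 2002) and the multiplicatively accurate tabular models of Qiao et al. (2022) and Zhang et al. (2022). Our use of estimated regret follows Dudík et al. (2011) and Simchi-Levi & Xu (2022). The design argument follows Kiefer & Wolfowitz (1960) and Foster et al. (2020).

## 3 Problem Setting

The state $s_t\in\mathbb R^d$ evolves as
$$s_{t+1}=f^\star(z_t)+\epsilon_t,\qquad z_t=(s_t,a_t),\qquad t=0,\dots,T-1,$$
with $s_0\sim\rho_0$ and independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2I)$ of density $\varphi$. The learner knows $\rho_0$, $\sigma>0$, the reward $r$, and the number of episodes $N$. It observes every transition. Policies may be randomized and history dependent.

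Write $PV(z)=\mathbb E[V(f^\star(z)+\epsilon)]$. The optimal values satisfy $V_T^\star=0$ and
$$G_t^\star=PV_{t+1}^\star,\qquad V_t^\star(s)=\max_a\{r(s,a)+G_t^\star(s,a)\}.$$
We call $G_t^\star$ the *optimal continuation*. With the gaps $g_t^\star=V_t^\star-r-G_t^\star\ge0$, the suboptimality of a policy and the cumulative regret are
$$\operatorname{Reg}(\pi)=\mathbb E_\pi\sum_t g_t^\star(z_t),\qquad R_N=\sum_{n=1}^N\operatorname{Reg}(\pi_n).$$
The letter $c$ denotes absolute constants. The notation $\widetilde{\mathcal O}$ hides fixed problem parameters and powers of $\log(N/\delta)$, where $\delta$ is the failure probability.

### 3.1 Assumptions

**Assumption 3.1 (Boundedness).** *The action set $\mathcal A\subset\mathbb R^{d_{\mathcal A}}$ is compact. The functions $r$ and $f^\star$ are measurable and continuous in $a$. Rewards lie in $[0,1/T]$. The range of $f^\star$ and the support of $\rho_0$ lie in a known box $[-B,B]^d$.*

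Rewards in $[0,R_{\max}]$ are handled by dividing them by $TR_{\max}$. Set
$$\zeta=\frac1{NT},\qquad b=B+\sigma\sqrt{2\log(2d/\zeta)},\qquad\mathcal X=[-b,b]^d,$$
so each transition leaves $\mathcal X$ with probability at most $\zeta$. The pushforward coverability of the system is
$$C=\int\sup_z\varphi(x-f^\star(z))\,dx,\qquad 1\le C\le\bar C:=(1+B/\sigma)^d.$$
Coordinates with constant mean, such as a white-noise screen, do not affect $C$. The learner does not know $C$.

**Assumption 3.2 (Action interpolation).** *The learner knows actions $a^1,\dots,a^A$ and a continuous map $\psi:\mathcal A\to\mathbb R^A$ with $\|\psi(a)\|_1\le A$ such that, for every measurable $V:\mathbb R^d\to[0,1]$ and every $(s,a)$,*
$$\Big|PV(s,a)-\sum_{l=1}^A\psi_l(a)PV(s,a^l)\Big|\le\zeta.$$

For finite action sets this holds with $A=|\mathcal A|$ and indicator features. For control-affine systems it holds with $A$ polylogarithmic in $N$ (Lemma A.3). Define
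$$\eta=\frac{10^{-5}}{T\sqrt{A\bar C}},\qquad\alpha=\frac{\eta\sigma^2}{4db}.$$

**Assumption 3.3 (Coarse partition).** *The learner knows a partition of $\mathcal X\times\mathcal A$ into $M$ measurable cells, on each of which every coordinate of $f^\star$ varies by at most $\alpha$.*

Call a system satisfying Assumption 3.1 *regular* if two further conditions hold:

- $f^\star$ is Hölder continuous with some known constant and exponent, however small the exponent.
- Either $\mathcal A$ is finite, or $\mathcal A$ is a cube and $f^\star$ is affine in $a$.

The first condition follows from a known RKHS norm bound for a Matérn or squared-exponential kernel. Using a uniform grid, regular systems satisfy all three assumptions with $A$, $M$, and $1/\eta$ polylogarithmic in $N$.

### 3.2 Background

Let $\Gamma_N(k)$ be the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of at most $NT$ inputs under a kernel $k$. Anonymous (2027) prove
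$$R_N=\widetilde{\mathcal O}\Big(\sqrt{N\,\Gamma_N(k)\,\Gamma_N^\star(k)}+\Gamma_N(k)^2\Big),$$
where $k$ is the dynamics kernel and $\Gamma_N^\star$ weights posterior widths by value gradients.

Suppose one of these weights is bounded below on a cube of states. Repeating one input throughout each episode shows that $\Gamma_N^\star$ is at least a constant times the ordinary $N$-point gain of that cube. For a Matérn-$\nu$ kernel and finite actions, both gains then have exponent $d/(2\nu+d)$, however many coordinates are distractors. The bound is not sublinear once $d\ge2\nu$.

Pointwise confidence intervals are an obstacle here, since intervals that are valid over a nonparametric class generally cannot adapt to simpler members of it (Low, 1997).

## 4 Certified Value-Directed Exploration

The learner receives linear spaces $\mathcal L_1,\dots,\mathcal L_K$ of bounded measurable functions on $\mathcal X\times\mathcal A$, with dimensions $m_i$. Let $\mathcal L_i^+$ be the span of $\mathcal L_i$ and the $M$ cell indicators. Set
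$$k_i=m_i+M+1,\qquad L=\lceil8\log(6KN/\delta)\rceil,\qquad n_{\rm c}=\lceil2(\sigma/\alpha)^2\log(8dM/\delta)\rceil.$$

The algorithm learns the dynamics only to the coarse accuracy $\alpha$. Under Gaussian noise, this determines transition densities up to factors $e^{\pm\eta}$. The backup of any value *error* is then constant on cells up to a relative error of order $\eta$, so the cell indicators can stand in for Bellman completeness. All finer learning is done by regression, with a residual test deciding when to stop.

**Coarse model.** A cell becomes *known* once $n_{\rm c}$ transitions from it have been recorded. On a known cell, $\hat f$ is the average recorded next state, clipped to $[-B,B]^d$. Let $\mathcal K$ be the union of the known cells and $\mathcal U$ the union of the others.

An episode is *alive* at stage $t$ if $z_0,\dots,z_{t-1}\in\mathcal K$ and $s_t\in\mathcal X$. Define
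$$\omega_t^\pi(E)=\mathbb P_\pi(\text{alive at }t,\ z_t\in E),\qquad q(\pi)=\sum_t\omega_t^\pi(\mathcal U).$$
Thus $q(\pi)$ is the probability of reaching an unknown cell while alive. Replacing $f^\star$ by $\hat f$ gives $\hat\omega_t^\pi$ and $\hat q(\pi)$, which the learner can evaluate.

**Design.** Let $\mu_0=\rho_0$. For $t\ge1$, let $\mu_t$ have density $\mathbf 1_{\mathcal X}(x)\max_{z\in\mathcal K}\varphi(x-\hat f(z))$, taken to be zero if $\mathcal K$ is empty. Put $\hat C=\max_t\mu_t(\mathcal X)\ge1$.

The state marginal of $\hat\omega_t^\pi$ is at most $\mu_t$. Hence $\hat\omega_t^\pi(ds,da)=\mu_t(ds)\hat\omega_t^\pi(da\mid s)$ for a subprobability kernel. With $\lambda=1/(NA\bar C)$, define
$$\Sigma_t^\pi(s)=\lambda I+\int\psi(a)\psi(a)^\top\hat\omega_t^\pi(da\mid s),\qquad\ell_t^\pi(s,a)=\psi(a)^\top\Sigma_t^\pi(s)^{-1}\psi(a).$$

**Certified regression.** This subroutine takes a policy $\pi$, a stage $t$, a function $V$ with values in $[0,1]$, and a tolerance $\theta$. An episode of $\pi$ gives the sample $(Z,Y)=(z_t,V(s_{t+1}))$ if it is alive at $t$. Otherwise it gives $(\dagger,0)$, where all regression functions and features vanish at $\dagger$.

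Start with $n=\lceil\sqrt{N/L}/\theta\rceil$. Each round draws $4L$ fresh blocks of $n$ samples and proceeds as follows.

- *Fit.* On each of $L$ blocks, fit least squares in every $\mathcal L_i^+$ and clip the fit to $[0,1]$.
- *Select.* Let $\tilde G$ be the fit with least squared loss on another $L$ blocks.
- *Test.* For each $i$ with $n\theta^2\ge500\sqrt{k_i}$, let $\phi$ be the vector of an $L^2(\hat\omega_t^\pi)$-orthonormal basis of $\mathcal L_i^++\operatorname{span}(\tilde G)$. Average $(Y-\tilde G(Z))\phi(Z)$ on each remaining block. Pair these averages, and let $S_i$ be the median of the $L$ inner products.

Accept and return $\tilde G$ if every computed $S_i$ is at most $\theta^2/4$. Otherwise double $n$ and repeat.

**The algorithm.** Phase $j=0,1,\dots$ has target accuracy $\Delta_j=2^{-j}$ and produces estimated gaps $\hat g_t^j\ge0$. Its admissible set $\Pi_j$ consists of the policies satisfying
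$$\sum_t\int\hat g_t^l\,d\hat\omega_t^\pi\le4\Delta_l\qquad\text{for all }l<j\tag{1}$$
under the current coarse model. Whenever this set is empty, constraints are omitted, latest first, until it is nonempty. Each phase has three steps.

1. While some $\pi\in\Pi_j$ has $\hat q(\pi)>(\eta\Delta_j)^2$, run it for one episode. If it reaches $\mathcal U$ while alive, record that transition. Update the coarse model and $\Pi_j$.

2. Choose $\bar\pi\in\Pi_j$, which exists by Lemma A.2, such that
$$\sup_{\pi\in\Pi_j}\sum_t\int\ell_t^{\bar\pi}\,d\hat\omega_t^\pi\le2TA\hat C.\tag{2}$$

3. Set $\theta_j=\Delta_j/(200T\sqrt{A\hat C})$ and $\hat V_T=0$. For $t=T-1,\dots,0$, run certified regression on $(\bar\pi,t,\hat V_{t+1},\theta_j)$ to obtain $\tilde G_t$, and compute
$$w_t(s)=\Sigma_t^{\bar\pi}(s)^{-1}\int\psi(a)\tilde G_t(s,a)\,\hat\omega_t^{\bar\pi}(da\mid s).$$
Let $\hat G_t(s,a)$ be $\psi(a)^\top w_t(s)$ clipped to $[0,1-(t+1)/T]$ for $s\in\mathcal X$, and zero elsewhere. Set $\hat V_t=\max_a(r+\hat G_t)$ and $\hat g_t^j=\hat V_t-r-\hat G_t$.

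The algorithm stops when $N$ episodes have been used.

The initial sample size explains why adaptation is affordable. Collecting about $\sqrt N/\Delta$ samples with an $\mathcal O(\Delta)$-optimal policy costs regret about $\sqrt N$. These samples suffice to test every class of dimension up to about $N\Delta^2$, which covers every class that could be learned to accuracy $\Delta$ in $N$ episodes.

## 5 Theoretical Results

Define the approximation errors
$$\varepsilon_i=\max_t\inf_{G\in\mathcal L_i}\ \sup_{\mathcal X\times\mathcal A}|G_t^\star-G|.$$
They involve only the optimal continuation and are unknown to the learner.

**Theorem 5.1 (Oracle inequality for regret).** *Under Assumptions 3.1–3.3, with probability at least $1-\delta$, the algorithm satisfies*
$$R_N\le cT^2\sqrt{AC}\,\min_i\Big\{\sqrt{N(m_i+M)L}\,\log^2(2N)+N\varepsilon_i\Big\}+c\,\eta^{-2}Mn_{\rm c}\sqrt N.$$
*In particular, for a regular system and $\log K$ polylogarithmic in $N$,*
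$$R_N=\widetilde{\mathcal O}\Big(\min_i\big\{\sqrt{N(m_i+1)}+N\varepsilon_i\big\}\Big).$$

The proof is in Appendices A–C. For regular systems of fixed dimensions and Hölder exponent, all constants are polynomial in $T$, $B$, and $1/\sigma$.

Say that a system has *value dimension at most $p$* if some $U\in\mathbb R^{d\times p}$ with orthonormal columns satisfies
$$G_t^\star(s,a)=G_t^\star(UU^\top s,a)\qquad\text{for all }t,s,a.$$
This holds, by backward induction, if $r$ and $U^\top f^\star$ depend on the state only through $U^\top s$. The other coordinates may respond to both the action and the task state. The definition itself does not require $U^\top s$ to be a Markov state. Below, $\mathcal C^\nu$ denotes the Hölder space of order $\nu>0$.

**Corollary 5.2 (Unknown subspace and smoothness).** *There is one list of spaces with the following property. For every $p\in\{0,\dots,d\}$ and $\nu>0$, on every regular system with value dimension at most $p$ and with $G_t^\star(\cdot,a)$ uniformly bounded in $\mathcal C^\nu$, with probability at least $1-\delta$,*
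$$R_N=\widetilde{\mathcal O}\big(N^{\frac{\nu+p}{2\nu+p}}\big).$$
*The smoothness condition holds, uniformly over rewards, if $f^\star(\cdot,a)$ is uniformly bounded in $\mathcal C^\nu$. No algorithm has a smaller exponent over this class, even if it is given $U$, $p$, and $\nu$.*

For example, with $\nu=3/2$, two relevant directions, and 64 distractors, the exponent is $0.7$. The full-dimensional exponent is about $0.98$.

**Corollary 5.3 (Unknown kernel).** *Given finitely many bounded measurable kernels, there is one list of spaces with the following property. On a regular system, if all $G_t^\star$ lie in the RKHS of one of these kernels $k'$, then with probability at least $1-\delta$,*
$$R_N=\widetilde{\mathcal O}\big(\sqrt{N(1+\Gamma_N(k'))}\big).$$

The dynamics need not lie in the RKHS of $k'$.

To isolate the role of noise, consider a TV with a remote control. Let $s=(x,y)\in\mathbb R\times\mathbb R^D$, $a=(u,v)\in[0,1]\times[0,1]^D$, $s_0=0$, $T=3$, and
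$$x_{t+1}=u_th(y_t)+\mathcal N(0,1),\qquad y_{t+1}=v_t+\mathcal N(0,\sigma_{\rm tv}^2I).\tag{3}$$
The unknown $h$ lies in the unit ball of $\mathcal C^\nu(\mathbb R^D)$. When $h=0$, the screen has no effect on the dynamics.

For fixed $\sigma_{\rm tv}>0$, rescaling $y$ makes this system regular. Corollary 5.2 then gives expected regret $\widetilde{\mathcal O}(N^{(\nu+D)/(2\nu+D)})$ for all $h$ and $\widetilde{\mathcal O}(\sqrt N)$ for $h=0$, uniformly over rewards.

**Theorem 5.4 (A noiseless TV cannot be ignored).** *There is $c_0=c_0(\nu,D)>0$ such that the following holds for $0\le\sigma_{\rm tv}\le c_0$ and $\sqrt N\le R\le c_0N$. For some known reward depending only on $(x,u)$, every algorithm for (3) with $\sup_h\mathbb E_hR_N\le R$ satisfies*
$$\mathbb E_{h=0}R_N\ge c_0\,\frac NR\,\min\Big\{\Big(\frac NR\Big)^{1/\nu},\frac1{\sigma_{\rm tv}}\Big\}^D.$$

At $\sigma_{\rm tv}=0$, a worst-case guarantee $R=\widetilde{\mathcal O}(N^{(\nu+D)/(2\nu+D)})$ forces the same exponent at $h=0$. The irrelevance of the screen then brings no improvement in the exponent.

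## 6 Conclusion

Under Gaussian process noise, the regret exponent is set by the optimal continuation value, and the learner need not know its structure in advance. The rest of the environment only has to be learned to polylogarithmic resolution. Without noise on the distractors, this adaptation can fail completely.

These results are statistical. The algorithm assumes ideal optimization over policies and enumerates its candidate spaces. For general Hölder dynamics, the coefficient of the $\sqrt N$ term grows at least exponentially in $d$, and $C$ can also be exponential in $d$. Theorem 5.4 exhibits an unavoidable factor $\sigma_{\rm tv}^{-D}$, but we do not determine the optimal constants. Continuous actions with general nonsmooth effects also remain open.

## A Technical Results

An episode stops being alive only by reaching $\mathcal U$ or leaving $\mathcal X$. Therefore
$$\mathbb P_\pi(\text{not alive at some stage})\le q(\pi)+1/N.\tag{4}$$

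**Lemma A.1 (Coarse model).** *With probability at least $1-\delta/2$, the sum of $q(\pi_n)$ over all Step 1 episodes is at most $4Mn_{\rm c}$, and at all times*
$$e^{-\eta}\le\frac{\varphi(x-\hat f(z))}{\varphi(x-f^\star(z))}\le e^\eta\qquad(z\in\mathcal K,\ x\in\mathcal X).\tag{5}$$
*Whenever (5) holds, every policy satisfies*
$$\tfrac12\hat\omega_t^\pi\le\omega_t^\pi\le2\hat\omega_t^\pi,\qquad\text{and}\qquad\hat C\le\min\{2C,\bar C\}.\tag{6}$$

*Proof.* The decision to record a transition precedes its noise. The recorded noises in a cell therefore form an initial segment of an i.i.d. Gaussian sequence. By a Gaussian tail bound and a union bound over cells and coordinates, all completed noise averages are at most $\alpha$ in sup norm with probability at least $1-\delta/4$. Then $\|\hat f-f^\star\|_\infty\le2\alpha$ on $\mathcal K$. The absolute logarithm of the ratio in (5) is
$$\frac{|\langle\hat f-f^\star,\,2x-\hat f-f^\star\rangle|}{2\sigma^2}\le\frac{4db\alpha}{\sigma^2}=\eta.$$

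Multiplying along alive paths and using $e^{T\eta}\le2$ gives the first part of (6). Inequality (5) also gives $\hat C\le2C$. Clipping gives $\hat C\le(1+2B/(\sqrt{2\pi}\sigma))^d\le\bar C$.

Let $I_n$ indicate that episode $n$ records a transition, so $\sum_nI_n\le Mn_{\rm c}$. Its conditional mean $q_n$ equals $q(\pi_n)$ in Step 1 and zero otherwise. The process $\exp\sum_n((1-e^{-1})q_n-I_n)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_nq_n\le2\big(Mn_{\rm c}+\log(4/\delta)\big)\le4Mn_{\rm c}.\qquad\square$$

**Lemma A.2 (Design).** *A policy satisfying (2) exists.*

*Proof.* The set $\Pi_j$ is closed under mixtures. The function
$$\Psi(\pi)=\sum_t\int\log\det\Sigma_t^\pi(s)\,\mu_t(ds)$$
is bounded. Its second derivatives along mixture segments are uniformly bounded, since $\psi$ is bounded and $\lambda>0$. At a policy $\bar\pi$ sufficiently close to the supremum over $\Pi_j$, the derivative toward every $\pi\in\Pi_j$ is therefore at most $1$. This derivative is
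$$\sum_t\int\ell_t^{\bar\pi}\,d\hat\omega_t^\pi-\sum_t\int\operatorname{tr}\big(I-\lambda\Sigma_t^{\bar\pi}(s)^{-1}\big)\mu_t(ds).$$
The subtracted term is at most $TA\hat C$, and $1\le TA\hat C$. $\square$

**Lemma A.3 (Control-affine systems).** *Suppose Assumption 3.1 holds with $\mathcal A=[-1,1]^{d_{\mathcal A}}$ and $f^\star(s,a)=f_0(s)+F(s)a$. Then Assumption 3.2 holds with $A=(l+1)^{d_{\mathcal A}}$, where $l=\mathcal O(dB^2/\sigma^2+\log(NT)+d_{\mathcal A}\log(2d_{\mathcal A}))$.*

*Proof.* The function $\overline V(x)=\int V(s)\varphi(s-x)\,ds$ is entire, with $|\overline V(x+\mathrm iy)|\le e^{\|y\|^2/(2\sigma^2)}$. Comparing the actions $a$ and $-a$ gives $\|F(s)a\|_\infty\le B$. Hence $w\mapsto\overline V(f_0(s)+wF(s)a)$ is bounded by $e^{2dB^2/\sigma^2}$ on the complex disc $|w|\le2$.

By Cauchy's estimate, $PV(s,\cdot)$ is within $2^{-l}e^{2dB^2/\sigma^2}$ of a polynomial of degree $l$ on $\mathcal A$. Let $\psi$ be the Lagrange basis of the tensor Chebyshev grid with $l+1$ nodes per coordinate. It reproduces that polynomial and satisfies $\|\psi(a)\|_1\le A$. The interpolation error is at most $(1+A)2^{-l}e^{2dB^2/\sigma^2}$, which is at most $\zeta$ for the stated $l$. $\square$

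## B Certified Regression

Fix a call with inputs $(\pi,t,V,\theta)$ and an index $i$. Write $\omega=\omega_t^\pi$, $\hat\omega=\hat\omega_t^\pi$, and $F=PV$. Unless marked otherwise, function norms and distances are in $L^2(\omega)$.

**Lemma B.1 (One round).** *Suppose (6) holds and $n\le N$. With conditional probability at least $1-3Ke^{-L/8}$, a round has the following properties.*

*(a) $\|\tilde G-F\|^2\le48\operatorname{dist}(F,\mathcal L_i^+)^2+ck_i\log(2N)/n$.*

*(b) If $\|\tilde G-F\|\le\theta/4$, the round accepts.*

*(c) If $\|\tilde G-F\|>\theta$, $\operatorname{dist}(F,\mathcal L_i^+)\le\theta/2$, and index $i$ is tested, the round rejects.*

*Proof.* **Fitting.** We use Theorem 11.3 of Györfi et al. (2002). For $n$ i.i.d. samples with responses in $[0,1]$ and regression function $F$, it bounds the expected squared $L^2$ error of truncated least squares in a $k$-dimensional space $\mathcal L$ by
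$$8\operatorname{dist}(F,\mathcal L)^2+ck(1+\log n)/n.$$
By Markov's inequality, at least one of the $L$ fits in $\mathcal L_i^+$ has squared error at most twice this bound, except with probability $2^{-L}$.

**Selection.** For $G$ with values in $[0,1]$, the excess loss $(G-Y)^2-(F-Y)^2$ lies in $[-1,1]$. It has mean $\|G-F\|^2$ and second moment at most $4\|G-F\|^2$. Apply Bernstein's inequality to the $KL$ fits on the $nL$ selection samples. Except with probability $e^{-L}$, every empirical excess loss is within $\frac12\|G-F\|^2+c/n$ of its mean. The selected fit thus has at most three times the smallest squared error, plus $c/n$. This proves (a).

**Testing.** Consider any tested index $i'$. Let $\mathcal V=\mathcal L_{i'}^++\operatorname{span}(\tilde G)$, and let $H$ be the $L^2(\omega)$ projection of $F-\tilde G$ onto $\mathcal V$. The vector $(Y-\tilde G(Z))\phi(Z)$ has mean $\xi$ and covariance $W$, where by (6)
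$$W\preceq2I,\qquad\|\xi\|_2=\sup_{G\in\mathcal V}\frac{\langle G,F-\tilde G\rangle_\omega}{\|G\|_{\hat\omega}},\qquad\tfrac12\|H\|^2\le\|\xi\|_2^2\le2\|H\|^2.$$
The inner product of two independent block averages has mean $\|\xi\|_2^2$ and variance
$$\frac{2\xi^\top W\xi}n+\frac{\operatorname{tr}W^2}{n^2}\le\frac{4\|\xi\|_2^2}n+\frac{4k_{i'}}{n^2}.$$
It lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median does so except with probability $e^{-L/8}$. In that case,
$$\big|S_{i'}-\|\xi\|_2^2\big|\le\frac{4\|\xi\|_2}{\sqrt n}+\frac{4\sqrt{k_{i'}}}n\le\frac{\|\xi\|_2^2}6+\frac{28\sqrt{k_{i'}}}n<\frac{\|\xi\|_2^2}6+\frac{\theta^2}{16}.$$

Take a union bound over tested indices. In case (b), $\|\xi\|_2^2\le\theta^2/8$ for each of them, so $S_{i'}<\theta^2/4$. In case (c), Pythagoras gives $\|H\|^2\ge3\theta^2/4$ for $i'=i$. Then $\|\xi\|_2^2\ge3\theta^2/8$ and $S_i>\theta^2/4$. $\square$

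**Corollary B.2 (Accuracy and cost).** *Suppose (a)–(c) hold in every completed round, $\operatorname{dist}(F,\mathcal L_i^+)\le\theta/40$, and $500\sqrt{k_iL/N}\le\theta\le1$. Then any returned fit has $\|\tilde G-F\|\le\theta$, and the call uses at most $c\sqrt{Nk_iL}\log(2N)/\theta$ episodes.*

*Proof.* Every round has $n\theta^2\ge\theta\sqrt{N/L}\ge500\sqrt{k_i}$. Index $i$ is therefore always tested, and (c) gives accuracy.

Since $48/40^2<1/32$, parts (a) and (b) force acceptance once $n\ge ck_i\log(2N)/\theta^2$. By doubling, the number of episodes, including those of an unfinished round, is at most
$$c\sqrt{NL}/\theta+cLk_i\log(2N)/\theta^2.$$
Applying the lower bound on $\theta$ to the second term completes the proof. $\square$

## C Proof of the Oracle Inequality

### C.1 Common setting

Fix an index $i$ attaining the minimum in Theorem 5.1. There are at most $N$ regression rounds, and $3Ke^{-L/8}\le\delta/(2N)$. Whether (5) holds during a round is determined before that round starts. Thus, with probability at least $1-\delta$, Lemma A.1 holds and every completed round satisfies Lemma B.1. We work on this event.

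Define
$$\theta_\star=500\sqrt{k_iL/N}+160\varepsilon_i,\qquad\kappa=200T\sqrt{2AC},$$
and let $J$ be the first index with $\Delta_J<\kappa\theta_\star$. Then $J\le c\log(2N)$. In a phase $j<J$, writing $\Delta=\Delta_j$ and $\theta=\theta_j$, the definitions and (6) give
$$\theta\ge\theta_\star,\qquad200T\theta\le\Delta\le\kappa\theta,\qquad\max\{\eta\Delta,N^{-1/2}\}\le\theta/500.\tag{7}$$

Let $\widehat{\operatorname{Reg}}_j(\pi)=\mathbb E_\pi\sum_t\hat g_t^j(z_t)$, with expectation under the true dynamics. Call a completed phase $j$ *accurate* if every policy satisfies
$$\operatorname{Reg}(\pi)\le2\widehat{\operatorname{Reg}}_j(\pi)+\Delta_j,\qquad\widehat{\operatorname{Reg}}_j(\pi)\le2\operatorname{Reg}(\pi)+\Delta_j.\tag{8}$$
We will show that all completed phases $j<J$ are accurate.

### C.2 Admissible policies

**Lemma C.1.** *Suppose all phases before $j$ are accurate. Every admissible policy in phase $j$ or a later phase satisfies*
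$$\operatorname{Reg}(\pi)\le34\Delta_j+2T(q(\pi)+1/N).\tag{9}$$
*Moreover, after Step 2 of phase $j$, every policy satisfies*
$$\sum_t\int\ell_t^{\bar\pi}\,d\omega_t^\pi\le4TA\hat C\,X(\pi),\qquad q(\pi)\le2(\eta\Delta_j)^2X(\pi),\tag{10}$$
*where $X(\pi)=1+\operatorname{Reg}(\pi)/\Delta_j$.*

*Proof.* Suppose $\operatorname{Reg}(\pi)\le\Delta_j$ and $l<j$. By (6) and (8), the left side of (1) is at most $2(2\Delta_j+\Delta_l)\le4\Delta_l$. Thus $\Pi_j$ contains every such policy, including an optimal policy $\pi^\star$. In particular, the constraints with $l<j$ are never omitted.

For $j=0$, (9) is trivial. For $j\ge1$, constraint $j-1$, together with (4) and (6), gives
$$\widehat{\operatorname{Reg}}_{j-1}(\pi)\le8\Delta_{j-1}+T(q(\pi)+1/N).$$
Now (8) gives (9).

For an arbitrary $\pi$, mix it with $\pi^\star$, giving $\pi$ weight $1/X(\pi)$. The mixture has regret at most $\Delta_j$, so it is admissible. Apply (2) and the stopping condition of Step 1 to it. Dropping the nonnegative contribution of $\pi^\star$ and using (6) gives (10). $\square$

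If in addition $j<J$, the stopping condition, (7), and (9) give
$$q(\bar\pi)\le2(\eta\Delta)^2,\qquad\operatorname{Reg}(\bar\pi)\le35\Delta.\tag{11}$$

### C.3 Propagation of value errors

Fix $j<J$ and suppose all earlier phases are accurate. Define
$$e_t=V_t^\star-\hat V_t,\qquad\mathcal E_t=P\hat V_{t+1}-\hat G_t.$$
Both are bounded by one in absolute value. For every action $a$,
$$e_t(s)=\big(g_t^\star-\hat g_t^j+\mathcal E_t+Pe_{t+1}\big)(s,a).\tag{12}$$

Call stage $t$ *certified* if $\|\tilde G_t-P\hat V_{t+1}\|_{L^2(\omega_t^{\bar\pi})}\le\theta$. Let $\mathcal H_t=(z_0,\dots,z_t)$, with $\mathcal H_{-1}$ empty, and put
$$D_t^\pi=\mathbb E_\pi\Big[\sum_{\tau>t}|\mathcal E_\tau(z_\tau)|\ \Big|\ \mathcal H_t\Big].$$
Norms of random variables below are $L^2$ norms under the indicated policy.

**Lemma C.2.** *Let $-1\le t\le T-1$ and suppose all stages after $t$ are certified. Then, for every policy $\pi$,*
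$$\|D_t^\pi\|_2\le\frac\Delta{20}\sqrt{X(\pi)},\qquad\Big\|\mathbb E_{\bar\pi}\big[|e_{t+1}(s_{t+1})|\mid\mathcal H_t\big]\Big\|_2\le\frac{2\Delta}3.\tag{13}$$

*Proof.* **Extension to all actions.** Fix $\tau>t$. Let $w^\circ(s)=(P\hat V_{\tau+1}(s,a^l))_{l\le A}$ and $\gamma_\tau(s)=\|w_\tau(s)-w^\circ(s)\|_{\Sigma_\tau^{\bar\pi}(s)}$. By the definition of $w_\tau$,
$$\Sigma_\tau^{\bar\pi}(w_\tau-w^\circ)=\int\psi\,(\tilde G_\tau-\psi^\top w^\circ)\,\hat\omega_\tau^{\bar\pi}(da\mid s)-\lambda w^\circ.$$
Taking the inner product with $w_\tau-w^\circ$ and applying Cauchy–Schwarz gives
$$\gamma_\tau(s)^2\le\int(\tilde G_\tau-\psi^\top w^\circ)^2\,\hat\omega_\tau^{\bar\pi}(da\mid s)+\lambda A.$$
Certification, Assumption 3.2, (6), and (7) therefore give
$$\int\gamma_\tau^2\,d\mu_\tau\le(\sqrt2\theta+\zeta)^2+1/N\le4\theta^2.$$
Clipping cannot increase the error, so on $\mathcal X\times\mathcal A$,
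$$|\mathcal E_\tau(s,a)|\le\gamma_\tau(s)\sqrt{\ell_\tau^{\bar\pi}(s,a)}+\zeta.$$

**Accumulation.** Let $I_\tau$ indicate being alive at $\tau$. By (5), the conditional law of $s_\tau$ given $\mathcal H_t$, restricted to $\{I_\tau=1\}$, is at most $2\mu_\tau$. This also holds for $\tau=0$, since $\mu_0=\rho_0$. Conditional Cauchy–Schwarz gives
$$\Big(\mathbb E_\pi\Big[\sum_{\tau>t}I_\tau\gamma_\tau\sqrt{\ell_\tau^{\bar\pi}}\ \Big|\ \mathcal H_t\Big]\Big)^2\le8T\theta^2\,\mathbb E_\pi\Big[\sum_{\tau>t}I_\tau\ell_\tau^{\bar\pi}\ \Big|\ \mathcal H_t\Big].$$
By (10), the expectation of the right side is at most $32T^2A\hat C\theta^2X(\pi)=32\Delta^2X(\pi)/200^2$.

Stages that are not alive contribute at most $T$ times the conditional probability of the event in (4). The second moment of a conditional probability is at most its mean. Hence
$$\|D_t^\pi\|_2\le0.03\Delta\sqrt{X(\pi)}+T\zeta+T\sqrt{2(\eta\Delta)^2X(\pi)+1/N}.$$
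By (7), this proves the first claim.

**Value errors.** Let $\pi_1$ and $\pi_2$ follow $\bar\pi$ through stage $t$. Afterwards, $\pi_1$ acts optimally and $\pi_2$ acts greedily for $r+\hat G_\tau$. The history $\mathcal H_t$ has the same law under all three policies. Telescoping (12) along each continuation gives
$$-\mathbb E_{\pi_2}\Big[\sum_{\tau>t}|\mathcal E_\tau|\ \Big|\ s_{t+1}\Big]\le e_{t+1}(s_{t+1})\le\mathbb E_{\pi_1}\Big[\sum_{\tau>t}|\mathcal E_\tau|\ \Big|\ s_{t+1}\Big].$$
The second norm in (13) is thus at most $y\Delta$, where $y\Delta=\|D_t^{\pi_1}\|_2+\|D_t^{\pi_2}\|_2$.

Telescoping along $\pi_2$ also gives
$$\mathbb E_{\pi_2}\sum_{\tau>t}g_\tau^\star=\mathbb E_{\bar\pi}e_{t+1}(s_{t+1})-\mathbb E_{\pi_2}\sum_{\tau>t}\mathcal E_\tau\le y\Delta.$$
With (11), this shows that $X(\pi_1)$ and $X(\pi_2)$ are at most $36+y$. The first claim now implies $y\le\sqrt{36+y}/10$, so $y\le2/3$. $\square$

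### C.4 Replacing Bellman completeness

**Lemma C.3.** *Every regression call in phase $j$ satisfies the hypotheses of Corollary B.2. If the phase is completed, it is accurate.*

*Proof.* We use backward induction on $t$. Suppose all stages after $t$ are certified. Define
$$H(z)=\mathbf 1_{\mathcal K}(z)\int_{\mathcal X}e_{t+1}(x)\varphi(x-\hat f(z))\,dx.$$
This function is constant on cells, so it belongs to $\mathcal L_i^+$. By (5), on $\mathcal X\times\mathcal A$,
$$|Pe_{t+1}-H|\le2\eta P|e_{t+1}|+\zeta+\mathbf 1_{\mathcal U}.$$
The regression target is $P\hat V_{t+1}=G_t^\star-Pe_{t+1}$. Using (13), (11), and then (7), its distance from $\mathcal L_i^+$ in $L^2(\omega_t^{\bar\pi})$ is at most
$$\varepsilon_i+\tfrac43\eta\Delta+\zeta+\sqrt2\eta\Delta\le\frac\theta{160}+\frac{4\theta}{500}\le\frac\theta{40}.$$
Corollary B.2 applies, and stage $t$ is certified if the call returns.

Suppose the phase is completed. Telescoping (12) from the start gives
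$$\operatorname{Reg}(\pi)-\widehat{\operatorname{Reg}}_j(\pi)=\mathbb Ee_0(s_0)-\mathbb E_\pi\sum_t\mathcal E_t.$$
By Lemma C.2 with $t=-1$, the absolute value is at most
$$\tfrac23\Delta+\tfrac1{20}\big(\Delta+\operatorname{Reg}(\pi)\big).$$
This implies both inequalities in (8). $\square$

### C.5 Regret bound

Induction on $j$ shows that every completed phase before $J$ is accurate. We divide the episodes into three groups.

*Regression episodes before phase $J$.* Each has regret at most $35\Delta_j\le35\kappa\theta_j$. There are at most $TJ$ calls. By Corollary B.2, their total regret is at most
$$c\,\kappa T\sqrt{Nk_iL}\,\log^2(2N).$$

*Step 1 episodes before phase $J$.* Here $q(\pi)\ge(\eta\Delta_j)^2/2$ and $\Delta_j\ge N^{-1/2}$, so $\Delta_j\le2\eta^{-2}\sqrt N\,q(\pi)$. By (9), Lemma A.1, and $T\le\eta^{-2}$, their total regret is at most $c\,\eta^{-2}Mn_{\rm c}\sqrt N$.

*All remaining episodes.* Apply (9) with $j=J$. In regression episodes, $2Tq(\pi)\le4T\eta^2\Delta_J^2\le\Delta_J$. In Step 1 episodes, Lemma A.1 bounds the sum of $q(\pi)$. Their total regret is at most
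$$35N\kappa\theta_\star+8TMn_{\rm c}+2T.$$

Adding these bounds and substituting $\kappa$ and $\theta_\star$ proves Theorem 5.1. $\square$

## D Unknown Subspaces and Kernels

*Proof of the upper bound in Corollary 5.2.* For each $p'\le d$, take an $e^{-\log^2N}$-net of the $d\times p'$ matrices with orthonormal columns. For each net point $U'$ and integers $k,l\le N$, include the space of functions
$$\sum_{j=1}^A\psi_j(a)\,h_j(U'^\top s),$$
where each $h_j$ is piecewise polynomial of degree less than $l$ on the grid of side $1/k$. For $p'=0$, the $h_j$ are constants. This list has $\log K=\mathcal O(d^2\log^2(2N))$.

Take $p'=p$, $l=\lceil\nu\rceil$, and the net point nearest $U$. The image of $\mathcal X$ meets at most $(2kb\sqrt d+2)^p$ grid cubes, so the dimension is $\widetilde{\mathcal O}(k^p)$. Approximate $x\mapsto G_t^\star(Ux,a^j)$ on each cube by a Taylor polynomial. Assumption 3.2 gives
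$$\varepsilon_i\le\zeta+A\cdot\mathcal O\Big(k^{-\nu}+\big(b\sqrt d\,e^{-\log^2N}\big)^{\min\{\nu,1\}}\Big)=\widetilde{\mathcal O}(k^{-\nu}+1/N).$$
For $p\ge1$, apply Theorem 5.1 with $k=\lceil N^{1/(2\nu+p)}\rceil$. For $p=0$, use $m_i\le A$ and $\varepsilon_i\le\zeta$.

Finally, $G_t^\star$ is the composition of $f^\star$ with the Gaussian smoothing of $V_{t+1}^\star$. Each derivative of that smoothing is bounded by the $L^1$ norm of the corresponding derivative of $\varphi$. Thus $G_t^\star(\cdot,a)$ inherits the Hölder smoothness of $f^\star(\cdot,a)$, uniformly over rewards. $\square$

*Proof of Corollary 5.3.* For each kernel $k'$, let $m=\lfloor\Gamma_N(k')\rfloor+1$. If $m>N$, the claim for that kernel is trivial. Otherwise choose $z_1,\dots,z_m$ successively. At each step, require the squared RKHS distance of $k'(z_l,\cdot)$ from the span of its predecessors to be at least half the supremum over inputs. Include the span of these $m$ functions in the list.

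Let $v$ be the supremum of the squared distance after $m$ steps. Each selected squared distance is at least $v/2$, so the Gram determinant is at least $(v/2)^m$. Repeating every selected input $\lfloor N/m\rfloor$ times gives
$$m>\Gamma_N(k')\ge\frac m2\log\frac{\lfloor N/m\rfloor v}{2\sigma^2}.$$
Hence $v\le4e^2\sigma^2m/N$. By the reproducing property, projection onto the selected span approximates $G_t^\star$ uniformly within $\|G_t^\star\|_{k'}\sqrt v$. Apply Theorem 5.1. $\square$

## E Lower Bounds

Here we use rewards in $[0,1]$. Since $T\le3$, normalizing them changes only constants. In the relevant dimension, fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on the concentric cube of half the side. Divide the unit cube into cubes $Q_j$ of side $1/k$. Let $\chi_j$ be the bump rescaled to $Q_j$, and call the inner cube its *plateau*.

Any signed sum of the $\chi_j$ has $\mathcal C^\nu$ norm $\mathcal O(k^\nu)$. We also use the following bounds on the standard normal distribution function:
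$$x/3\le\Phi(x)-\tfrac12\le2x/5\qquad(0\le x\le1).$$

### E.1 Optimality of the exponent in Corollary 5.2

We adapt the hypercube argument of Rigollet & Zeevi (2010). Take $T=2$, $\sigma=1$, $\mathcal A=\{-1,1\}$, and $\rho_0$ uniform on $[0,1]^d$. The reward indicates that the first state coordinate is positive.

Let $k=\lceil N^{1/(2\nu+p)}\rceil$ and $\Delta=c_1k^{-\nu}$, with $c_1>0$ small. The first coordinate of $f^\star$ is $a\Delta\sum_j\varsigma_j\chi_j(s_{1:p})$, where the signs $\varsigma_j$ are unknown. The other coordinates are zero. For $p=0$, use a single bump identically equal to one. These systems are regular, uniformly $\nu$-smooth, and have value dimension at most $p$.

At each stage, $s_{1:p}$ lies in $Q_j$ with probability at most $k^{-p}$. The KL divergence between the laws of the data before and after flipping one sign is therefore at most $4N\Delta^2k^{-p}\le4c_1^2$. For small $c_1$, their total variation distance is at most $1/2$.

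Average over uniform signs. Each initial state lies on a plateau with probability $2^{-p}$, independently of the past. The learner then chooses the wrong action with probability at least $1/4$, and loses at least $2\Delta/3$. Some choice of signs thus gives expected regret at least
$$2^{-p}N\Delta/6=\Omega\big(N^{(\nu+p)/(2\nu+p)}\big).\qquad\square$$

### E.2 Proof of Theorem 5.4

The change of measure follows the bandit arguments of Lattimore (2015) and Locatelli & Carpentier (2018). Set
$$\Delta=\frac{48R}N,\qquad r(s,a)=\tfrac12\mathbf 1\{x>0\}+\tfrac\Delta{12}(1-u),\qquad k=\big\lfloor c_1\min\{\Delta^{-1/\nu},\sigma_{\rm tv}^{-1}\}\big\rfloor.$$
Choose $c_1=c_1(\nu,D)$ small enough that every $h_j=\Delta\chi_j$ lies in the unit Hölder ball, and that aiming $v$ at the center of $Q_j$ reaches its plateau with probability at least $1/2$. Then choose $c_0$ small enough that $\Delta\le1$ and $k\ge1$. Write $\mathbb E_j$ for expectation under $h_j$ and $\mathbb E_0$ for expectation under $h=0$.

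Define
$$U_j=\sum_{n,t}u_{n,t}\mathbf 1\{y_{n,t}\in Q_j\},$$
and let $U_j'\le N$ be the part of this sum with $t=1$.

**The learner must use each bump when it is present.** Under $h_j$, measure return relative to always choosing $u=0$. One policy aims at the plateau at stage $0$ and chooses $u_1=1$ exactly when it is reached, with $u_0=u_2=0$. It gains at least $\frac12(\Delta/6-\Delta/12)=\Delta/24$.

Since $h_j(y_0)=0$, any policy gains at most $\frac\Delta5\mathbb E_j[u_1\mathbf 1\{y_1\in Q_j\}]$. The regret guarantee therefore gives
$$\frac{N\Delta}{48}=R\ge\frac{N\Delta}{24}-\frac\Delta5\mathbb E_jU_j',$$
so $\mathbb E_jU_j'>N/10$.

**It must also try each bump when none is present.** Suppose $\mathbb E_0U_j\le1/(100\Delta^2)$. This is at most $N/20$, since $R\ge\sqrt N$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac12\Delta^2\,\mathbb E_0U_j\le1/200.$$
By Pinsker's inequality, the total variation distance is at most $1/20$. Then $\mathbb E_jU_j'\le\mathbb E_0U_j+N/20\le N/10$, a contradiction.

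Thus $\mathbb E_0U_j>1/(100\Delta^2)$ for every $j$. Under $h=0$, each unit of $u$ costs $\Delta/12$ and gains nothing. Consequently,
$$\mathbb E_0R_N\ge\frac\Delta{12}\sum_j\mathbb E_0U_j\ge\frac{k^D}{1200\,\Delta}.$$
Substituting $k$ and $\Delta$, and decreasing $c_0$ if necessary, proves the theorem. $\square$
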